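# Solution Functionals of Nonlinear PDEs Belong to the Barron Spectral Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an implicit function theorem in the Barron spectral space of functionals. If a PDE has an analytic nonlinearity and an invertible linearization in a Hölder or uniform norm, then its solution functionals belong to this space on every compact set of data. This covers Darcy flow and the Monge–Ampère equation on Hölder balls of any positive exponent, and the two-dimensional Navier–Stokes equations on entire $L^\infty$ balls. The data may be large. For every input distribution, two-layer networks attain the error $O(m^{-1/2})$ with $m$ neurons and $O(n^{-1/2}\log^{3/2}n)$ from $n$ samples. For nonanalytic nonlinearities we give a Gevrey condition that is both necessary and sufficient for $-\Delta u+F(u)=g$.

## 1 Introduction

Neural networks are widely used to learn how the solution of a partial differential equation (PDE) depends on its data [2,3]. Consider a boundary or initial value problem
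$$\mathcal L(u;g)=0\quad\text{in } D\subset\mathbb R^d,$$
where $g$ collects coefficients, sources and initial values. The object to be learned is a *solution functional*, such as $f(g)=u_g(x_0)$.

The domain of $f$ is infinite dimensional, and finite differentiability of $f$ guarantees no algebraic approximation rate [4]. Algebraic rates are known for holomorphic solution maps [5,6] and for deep networks that emulate a solver [7]. Both approaches first resolve the input. If the data have $s$ derivatives, $N$ coordinates resolve them to accuracy $N^{-s/d}$, so the resulting exponents deteriorate as $s/d$ decreases.

Yang and Xiang [1] proposed a way around this loss. They extended Barron's spectral space [8] to functionals and obtained the rate $m^{-1/2}$ for its members. Their application to PDEs is conditional, because it *assumes* that the solution functional belongs to the space. Related classes of operators were developed in [9,10,11].

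The closest result on membership is due to Cao, Guo, Huang and Liu [12]. They bound a Hilbert-valued Barron norm for linear elliptic equations whose coefficients have a prescribed absolutely summable expansion. Such summability asks for more smoothness as $d$ grows. Barron regularity of one solution in the variable $x$, as in [13], is a different question.

In this paper we prove membership for general nonlinear equations with large and rough data. The contributions are:

- A solution branch with invertible linearization belongs to the Barron spectral space (Theorem 1). For analytic nonlinearities, only compactness is required of the data, with no decay rate.
- Two-layer networks therefore attain the Monte Carlo exponent in both width and sample size (Theorem 2). The exponent depends on neither $d$, the smoothness of the data, nor their distribution.
- The smoothness condition on the nonlinearity and the exponent $1/2$ are sharp, even against networks with arbitrary weights and activations (Theorem 3).

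Several ideas come from harmonic analysis. Theorem 1 follows the localization scheme of the Wiener–Lévy theorem, whose implicit version is due to Arens and Calderón [14]. Lemma 2 uses the injectivity of Hölder algebras in the sense of Varopoulos [15]. Gevrey classes entered this subject with Marcinkiewicz [16], converse theorems with [17], and tensor algebras with [18]. The implicit mapping theorem of [19] propagates Gevrey derivative bounds, but does not give a Barron norm. Earlier lower bounds with unrestricted weights include [20,21]. The averaged Hessian used at the end of Section 5 is a simple form of the rank test in [21].

## 2 Barron Spectral Space of Functionals and Nonlinear Equations

**Definition 1 (Barron spectral space).** Let $K$ be a bounded subset of a real normed space $Z$, and let $0<\varepsilon\le1$. The unit ball of $\mathcal B_\varepsilon(K)$ is the closure, for pointwise convergence on $K$, of the finite sums
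$$f(g)=\sum_k a_ke^{iw_k(g)},\qquad w_k\in Z^*,\qquad \sum_k(1+\varepsilon\|w_k\|)^2|a_k|\le1 .$$
Its norm is denoted by $\|\cdot\|_\varepsilon$. We write $\mathcal B(K)=\mathcal B_1(K)$.

The norms are equivalent: $\sup|f|\le\|f\|_\varepsilon\le\|f\|_{\mathcal B}\le\varepsilon^{-2}\|f\|_\varepsilon$.

The space in [1] corresponds to a cube in $Z=\ell^\infty$ with frequencies in the lattice $2\pi\mathbb Z^\infty$. Its members have equal limits on opposite faces of the cube. This excludes even $u_g(x_0)$ for the Poisson equation, which increases strictly along constant sources. We therefore allow all real frequencies.

**Lemma 1.**

**(i)** $\mathcal B_\varepsilon(K)$ is a Banach algebra, and Minkowski's inequality holds for integrals defined pointwise on $K$.

**(ii)** If finitely many $\chi_k\in\mathcal B_\varepsilon(K)$ sum to $1$ and $K_k=\{\chi_k\ne0\}$, then $\|f\|_{\mathcal B_\varepsilon(K)}\le\sum_k\|\chi_k\|_\varepsilon\|f\|_{\mathcal B_\varepsilon(K_k)}$.

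**(iii)** If $w\in Z^*$ and $|w-c|\le r$ on $K$, then
$$\|S((w-c)/r)\|_\varepsilon\le C\|S\|_{C^4[-2,2]}(1+\varepsilon\|w\|/r)^2 .$$

*Proof.* The weight is submultiplicative, so the unit ball is closed under products. The ball is also absolutely convex, uniformly bounded and pointwise closed. This gives completeness and, by the Hahn–Banach theorem, Minkowski's inequality.

By Tychonoff's theorem the unit ball is compact. Hence restriction maps it onto the unit ball of $\mathcal B_\varepsilon(K_k)$. Extend each $f|_{K_k}$ to some $f_k$ of the same norm. Then $f=\sum\chi_kf_k$, which proves (ii).

For (iii), cut off $S$ outside $[-1,1]$ and expand it in a Fourier series of period $4$. The coefficients are $O(\|S\|_{C^4}(1+|k|)^{-4})$. ∎

Let $\Omega$ be a metric space and $0\le\alpha<1$. Let $X=C^\alpha(\Omega;\mathbb R^N)$, normed by the largest of the uniform norms and Hölder seminorms of the components. For $\alpha=0$, $X$ consists of the bounded continuous functions and the seminorms are omitted. For $U:K\to X$, put
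$$\|U\|_\varepsilon=\sup\{\|\lambda\circ U\|_\varepsilon:\ \lambda\in X^*,\ \|\lambda\|\le1\}.$$
We write $U_i(y)$ for the functional $g\mapsto U(g)_i(y)$. The next lemma lets us apply linear PDE estimates directly in this norm.

**Lemma 2.** The maps of finite norm form a Banach space with the following properties.

**(i)** $\|TU\|_\varepsilon\le\|T\|\,\|U\|_\varepsilon$ for every bounded linear operator $T$ between such spaces $X$.

**(ii)** We have
$$\|U\|_\varepsilon=\max_i\max\Big\{\sup_y\|U_i(y)\|_\varepsilon,\ \sup_{y\ne y'}\frac{\|U_i(y)-U_i(y')\|_\varepsilon}{\operatorname{dist}(y,y')^\alpha}\Big\}.\tag{1}$$
In particular, $\|UV\|_\varepsilon\le2\|U\|_\varepsilon\|V\|_\varepsilon$ when $N=1$.

**(iii)** If $\operatorname{diam}K\le\varepsilon$, $g_*\in K$ and $A:Z\to X$ is bounded and linear, then $\|A(g-g_*)\|_\varepsilon\le C\|A\|\varepsilon$.

*Proof.* Completeness follows as in Lemma 1, and (i) follows from $\|\lambda T\|\le\|T\|$. The point evaluations and difference quotients norm $X$. Their absolutely convex hull is thus weak\* dense in the unit ball of $X^*$. Since the balls of $\mathcal B_\varepsilon$ are convex and pointwise closed, (1) follows. For (iii), use Lemma 1(iii) with $S(x)=x$ and $r=\|A\|\varepsilon$. ∎

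For complex-valued maps we take (1) as the definition of the norm. We consider equations of the form
$$U=Ag+T\Phi(U).\tag{2}$$
Here $\Phi:O\to\mathbb R^{N'}$ is smooth on an open set $O\subset\mathbb R^N$ and acts pointwise. The operators $A:Z\to X$ and $T:C^\alpha(\Omega;\mathbb R^{N'})\to X$ are bounded and linear.

**Assumption 1 (Regular solution branch).** The set $K\subset Z$ is compact, and $U:K\to X$ is a continuous branch of solutions of (2). For each $g\in K$, the range of $U(g)$ has closure in $O$, and $L_g=I-T\Phi'(U(g))$ is invertible on $X$.

If solutions are unique, continuity follows from the other conditions by the classical implicit function theorem. Also, $I-T\Phi'$ is invertible exactly when $I-\Phi'T$ is. In the examples, $G_0$ is the inverse of $-\Delta$ with zero boundary values.

**Example 1 (Darcy flow).** Let $D$ be smooth and bounded, and let $0<\alpha<1$. Consider $-\operatorname{div}(a\nabla u)=q$ with $u|_{\partial D}=0$, where $g=(a,q)\in Z=C^\alpha(\bar D;\mathbb R^2)$ and $a>0$. Take
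$$U=(\nabla u,a),\quad Ag=(\nabla G_0q,a),\quad\Phi(U)=(a-1)\nabla u,\quad T\psi=(\nabla G_0\operatorname{div}\psi,0).$$
With $w=G_0\operatorname{div}\psi$, the equation $(I-\Phi'T)\psi=\eta$ is equivalent to $-\operatorname{div}(a\nabla w)=\operatorname{div}\eta$ and $\psi=\eta+(a-1)\nabla w$. By Theorem A.1, Assumption 1 holds on every compact set of such data.

**Example 2 (Fully nonlinear elliptic equations).** With $D$ and $\alpha$ as above, consider $H(\nabla^2u,\nabla u,u,g)=0$ with $u|_{\partial D}=0$ and $g\in Z=C^\alpha(\bar D;\mathbb R^k)$. Put $Ju=(\nabla^2u,\nabla u,u,0)$ and take
$$Ag=(0,0,0,g),\quad U=Ju+Ag,\quad\Phi(U)=\operatorname{tr}\nabla^2u-H(U),\quad T=-JG_0 .$$
Then $I-\Phi'T$ is the linearized operator composed with $-G_0$. By Theorem A.1, Assumption 1 holds for any continuous branch of $C^{2,\alpha}(\bar D)$ solutions over a compact set along which $H$ is elliptic and $\partial_uH\le0$.

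This includes the convex solutions of $\det\nabla^2u=g>0$ on a uniformly convex domain. In that case $O$ is defined by requiring a positive definite Hessian.

**Example 3 (Navier–Stokes equations).** Fix a viscosity $\nu>0$ and a time $t_0$. Let $K$ consist of all divergence-free initial velocities on $\mathbb T^2$ with $\|g\|_\infty\le R$. By Theorem A.2, the mild solution $u$ is bounded up to time $t_0$. Take $\Omega=[0,t_0]\times\mathbb T^2$, $\alpha=0$, $U=t^{1/4}u$, $\Phi(U)=U\otimes U$, and
$$Ag=t^{1/4}e^{\nu t\Delta}g,\qquad T\psi=-t^{1/4}\int_0^te^{\nu(t-s)\Delta}\mathbb P\operatorname{div}\psi(s)\,s^{-1/2}ds,$$
where $\mathbb P$ is the Leray projection. Let $Z$ be $L^\infty$ with the norm $\|Ag\|_\infty$. Bounded weak\* convergent sequences converge in $Z$, so $K$ is compact.

In the equivalent norm $\sup e^{-\kappa t}|\psi|$, the operator $T$ has norm at most
$$C\sup_t t^{1/4}\int_0^t(t-s)^{-1/2}s^{-1/2}(\kappa(t-s))^{-1/4}ds=C'\kappa^{-1/4}.$$
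Taking $\kappa$ large gives uniqueness and the invertibility of $L_g$. Thus Assumption 1 holds.

For nonanalytic $\Phi$ we need to measure both its smoothness and the size of $K$.

**Definition 2.**

**(i)** For $\sigma>1$, the Gevrey–Beurling class $\mathcal E^{(\sigma)}$ consists of the smooth functions that satisfy $|\partial^\nu\Phi|\le C_hh^{|\nu|}(|\nu|!)^\sigma$ on each compact set, for every $h>0$. It contains all analytic functions.

**(ii)** The set $K$ has *order* $p>0$ if there are sets $W_j\subset Z^*$, $j\ge0$, with $\#W_j\le C2^{jp}$ and the following properties. Every $w\in W_j$ satisfies $\|w\|\le C2^j$ and $\sup_K|w|\le1$, and
$$\|g-g'\|\le C\sum_j2^{-j}\max_{w\in W_j}|w(g-g')|\qquad(g,g'\in K).$$

**Example 4 (Semilinear equations with bounded sources).** Let $D\subset\mathbb R^d$ be any bounded connected open set, and let $F\in C^1(\mathbb R)$ be nondecreasing. For $g\in K_R=\{\|g\|_{L^\infty(D)}\le R\}$, the problem
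$$-\Delta u+F(u)=g,\qquad u\in H_0^1(D)\cap L^\infty(D),\tag{3}$$
has a unique solution $u_g$. It is bounded and locally Lipschitz, uniformly for $g\in K_R$.

For bounded $V\ge0$, write $G_V=(-\Delta+V)^{-1}$. Its kernel is positive and symmetric, and it decreases as $V$ increases. Subtracting two equations gives, for some such $V$,
$$u_g-u_{g'}=G_V(g-g')=(I-G_VV)G_0(g-g').\tag{4}$$

Place $D$ in a large flat torus and extend $g$ by zero. Put $v=(1-\Delta)^{-1}g$ on the torus, and $\|g\|_Z=\|v\|_\infty$. Then $K_R$ is compact in $Z$, as in Example 3. The function $G_0g-G_0v-v$ is harmonic in $D$ with boundary values $-v$. The weak maximum principle therefore gives $\|G_0g\|_\infty\le C\|g\|_Z$. For smooth $F$, Assumption 1 holds with $\Omega=D$, $\alpha=0$, $A=G_0$, $T=-G_0$ and $\Phi=F$, since $(I+G_0V)^{-1}=I-G_VV$.

Moreover, $K_R$ has order $d/2$. Take a smooth Littlewood–Paley decomposition $v=\sum_{j\ge0}v_j$ at frequencies of size $2^{j/2}$. Then $\|v_j\|_\infty\le C\min(\|g\|_Z,2^{-j}\|g\|_\infty)$. By Bernstein's inequality, $\|v_j\|_\infty$ is at most twice the maximum of $|v_j|$ on a grid of $C2^{jd/2}$ points. Let $W_j$ consist of the functionals $g\mapsto c2^jv_j(x)$ with $x$ in this grid.

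## 3 Approximation of Solution Functionals Based on Barron Spectral Space

The main result is the following theorem. All remaining proofs are given in Section 5.

**Theorem 1.** Suppose that Assumption 1 holds, together with one of the following conditions:

**(a)** $\Phi$ is real analytic;

**(b)** $K$ has order $p$ and $\Phi\in\mathcal E^{(1+2/p)}$.

Then
$$\sup_{\lambda\in X^*,\ \|\lambda\|\le1}\|\lambda\circ U\|_{\mathcal B(K)}<\infty .$$

Put $R_0=\sup_K\|g\|$ and define the two-layer networks
$$\mathcal G_{m,B}=\Big\{c+\sum_{j=1}^m\gamma_j\operatorname{ReLU}(w_j(g)-t_j):\ \|w_j\|_{Z^*}\le1,\ |t_j|\le R_0,\ |c|+\sum_j|\gamma_j|\le B\Big\}.$$

**Theorem 2.** Under the hypotheses of Theorem 1, there are constants $B,C$ such that the following holds for every $f=\lambda\circ U$ with $\|\lambda\|\le1$ and every Borel probability measure $\mu$ on $K$.

**(i)** For each $m$, some $f_m\in\mathcal G_{m,B}$ satisfies
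$$\|f-f_m\|_{L^2(\mu)}\le C/\sqrt m .$$

**(ii)** Suppose also that, for independent random signs $\epsilon_i$,
$$\mathbb E\Big\|\sum_{i\le n}\epsilon_ig_i\Big\|_Z\le C_K\sqrt n\qquad\text{for all }n\text{ and all }g_1,\dots,g_n\in K.\tag{5}$$
Let $\hat f\in\mathcal G_{n,B}$ minimize the mean squared error on $n\ge2$ independent samples $(g_i,f(g_i))$ with $g_i\sim\mu$. With probability at least $1-\delta$,
$$\|f-\hat f\|^2_{L^2(\mu)}\le C\,\frac{\log^3n+\log(2/\delta)}{n}.$$

In case (a), the widths of $K$ may decay arbitrarily slowly. The input has to be resolved only to one fixed accuracy, which affects the constant and not the exponent.

## 4 Sharpness of the Smoothness Condition and of the Rate

Consider (3), fix $x_0\in D$, and let $f(g)=u_g(x_0)$. Define
$$e_m(R)=\sup_\mu\ \inf_{\varphi_j,w_j}\Big\|f-\sum_{j=1}^m\varphi_j(w_j(\cdot))\Big\|_{L^2(\mu)} .$$
Here $\mu$ runs over the probability measures on finite-dimensional sections of $K_R$. The $\varphi_j$ are arbitrary continuous functions and the $w_j$ are arbitrary linear functionals.

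**Theorem 3.** Let $F\in C^{1,\theta}_{\rm loc}(\mathbb R)$ be nondecreasing, with $0<\theta\le1$. The following are equivalent.

**(i)** $F\in\mathcal E^{(1+4/d)}$.

**(ii)** $f\in\mathcal B(K_R)$ for every $R$.

**(iii)** $e_m(R)=O(m^{-1/2})$ for every $R$.

**(iv)** There is $\rho>0$ such that $e_m(R)=O(m^{-\rho})$ for every $R$.

If $F$ is smooth and not affine, then $e_m(R)\ge cm^{-1/2-4/d}$ for all large $R$.

Thus the class in Theorem 1(b) is exactly the right one for (3), and no exponent larger than $1/2$ is valid in all dimensions.

For example, (ii) holds for $F=u^3$ and fails for $F=|u|u$. For the Arrhenius law $F=e^{-1/u}\mathbf 1_{u>0}$, it holds exactly when $d\le3$. Indeed, Cauchy's estimates give $|F^{(k)}|\le C^{k+1}k!^2$. On the other hand, $F\in\mathcal E^{(2)}$ would force $F(u)=O(e^{-2/u})$ by Taylor's formula at $0$.

## 5 Proofs of Theorems 1, 2 and 3

### 5.1 Proof of Theorem 1 and a related lemma

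**Main steps of the proof of Theorem 1:**

**(i)** Cut $K$ into pieces of diameter $\varepsilon$ by a Barron partition of unity.

**(ii)** On each piece, solve (2) by contraction in the norm of Lemma 2.

**(iii)** In case (b), truncate the Fourier transform of $\Phi$ and let $\varepsilon\to0$. The truncation error decays faster than the cost of the partition grows.

**Lemma 3.** If $K$ is compact, there is a finite partition of unity $\chi_k\in\mathcal B_\varepsilon(K)$ with $\operatorname{diam}\{\chi_k\neq0\}\le\varepsilon$. If $K$ has order $p$, one can arrange that $\sum_k\|\chi_k\|_\varepsilon\le\exp(C_0\varepsilon^{-p})$.

*Proof.* Fix $\chi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$. Since $K-K$ is compact, there are finitely many unit functionals $w_i$ such that $\|g-g'\|\le\max_i|w_i(g-g')|+\varepsilon/2$ on $K$. The products $\prod_i\chi(4w_i/\varepsilon-k_i)$ prove the first claim.

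For the second claim, use the products
$$\prod_{j\le J}\prod_{w\in W_j}\chi(4^{J-j}w-k_w).$$
The set where such a product is nonzero has diameter at most
$$C\sum_{j\le J}2^{-j}4^{j-J}+C\sum_{j>J}2^{-j}\le C'2^{-J}.$$
Choose the least $J\ge0$ with $C'2^{-J}\le\varepsilon$. Then $\varepsilon\|w\|\le C$ for all the functionals used. For $w\in W_j$ there are at most $C4^{J-j}$ nonzero factors. By Lemma 1(iii), each has norm at most $C4^{4(J-j)}$. The sum of the norms of all products is therefore at most
$$\prod_{j\le J}(C4^{5(J-j)})^{C2^{jp}}\le\exp(C2^{Jp}).\qquad∎$$

*Proof of Theorem 1.* By compactness, all values of all $U(g)$ lie in one compact subset of $O$, and $\|L_g^{-1}\|$ is bounded.

We first record a local uniqueness property. There is $r_0>0$ such that, if $\Psi$ is $r_0$-close to $\Phi$ in $C^3$ on a fixed neighborhood of that compact set, then (2) with $\Psi$ in place of $\Phi$ has at most one solution within $r_0$ of $U(g)$. Indeed, the difference of two such solutions is annihilated by an operator within $Cr_0$ of $L_g$.

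Let $K'\subset K$ have diameter at most $\varepsilon$. Fix $g_*\in K'$ and put
$$U_*=U(g_*),\qquad L=L_{g_*},\qquad \ell=L^{-1}A(g-g_*).$$
Norms are now taken over $K'$. Lemma 2 gives $\|\ell\|_\varepsilon\le C\varepsilon$. The map $U_*+\ell+r$ solves the equation with nonlinearity $\Psi$ exactly when
$$r=L^{-1}TE_\Psi(\ell+r),\qquad E_\Psi(v)=\Psi(U_*+v)-\Phi(U_*)-\Phi'(U_*)v.\tag{6}$$
For small $\varepsilon$, any solution with $\|r\|_\varepsilon\le\varepsilon$ lies within $r_0$ of $U(g)$, because $U$ is uniformly continuous.

**Case (a).** Cauchy's estimates give $\|\partial^\nu\Phi(U_*)\|_{C^\alpha}\le C^{|\nu|+1}\nu!$. Summing the power series with Lemma 2(ii), we obtain, for $v,v'$ of small norm,
$$\|E_\Phi(v)-E_\Phi(v')\|_\varepsilon\le C(\|v\|_\varepsilon+\|v'\|_\varepsilon)\|v-v'\|_\varepsilon,\qquad E_\Phi(0)=0 .$$
For one small $\varepsilon$, independent of $K'$, the right side of (6) is thus a contraction of the ball $\|r\|_\varepsilon\le\varepsilon$. By local uniqueness, its fixed point gives $U$. Hence $\|U\|_\varepsilon\le C$ on every $K'$. Lemmas 3 and 1(ii) complete this case.

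**Case (b).** Multiply $\Phi$ by a cutoff in $\mathcal E^{(1+2/p)}$ that equals $1$ near the values of $U$. Put $\beta=p/(p+2)$ and write $\Phi(u)=\int\hat\Phi(\xi)e^{i\xi\cdot u}d\xi$. By Theorem A.3, $|\hat\Phi(\xi)|\le C_be^{-3b|\xi|^\beta}$ for every $b>0$. Here $|\xi|$ is the $\ell^1$ norm. Define
$$|\Psi|_\delta=\int|\hat\Psi(\xi)|(1+|\xi|)^5e^{\delta|\xi|}d\xi .$$

Let $W=U_*+t\ell+r$, where $0\le t\le1$ and $\|r\|_\varepsilon\le\delta\le\varepsilon$. We claim that
$$\|e^{i\xi\cdot W}\|_\varepsilon\le C(1+|\xi|)^3e^{\delta|\xi|}.\tag{7}$$
For $y,y'\in\Omega$ and $0\le s\le1$, put $W_s=sW(y)+(1-s)W(y')$. Each component of $W_s$ is a real affine functional with bounded linear part, plus a term of norm at most $\delta$. The exponential of the affine part is a single term of the kind in Definition 1. Consequently, $\|e^{i\xi\cdot W_s}\|_\varepsilon\le C(1+|\xi|)^2e^{\delta|\xi|}$. Now (7) follows from (1) and the identity
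$$e^{i\xi\cdot W(y)}-e^{i\xi\cdot W(y')}=i\xi\cdot(W(y)-W(y'))\int_0^1e^{i\xi\cdot W_s}ds .$$
The linear part $\ell$ does not appear in the exponent in (7). This is the reason for the index $1+2/p$.

By (7), $\|\partial^\nu\Psi(W)\|_\varepsilon\le C|\Psi|_\delta$ for $|\nu|\le2$. Apply Taylor's formula with integral remainder. On the ball $\|r\|_\varepsilon\le\delta$, the right side of (6) has norm and Lipschitz constant at most
$$C_1\big(|\Psi-\Phi|_0+|\Psi|_\delta\,\varepsilon^2\big)\quad\text{and}\quad C_1\big(|\Psi-\Phi|_0+|\Psi|_\delta\,\varepsilon\big),\tag{8}$$
respectively.

Fix $b$, to be chosen below, and set
$$\varepsilon_n=2^{-n},\qquad\delta_n=C_1(|\Phi|_0+2)\varepsilon_n^2,\qquad\Xi_n=(b/\delta_n)^{1/(1-\beta)} .$$
Let $\Phi_n$ be the part of $\Phi$ with frequencies $|\xi|\le\Xi_n$. In this range $\delta_n|\xi|\le b|\xi|^\beta$. By dominated convergence, $|\Phi_{n-1}|_{\delta_n}\le|\Phi_n|_{\delta_n}\le|\Phi|_0+1$ for large $n$. Since $\Xi_n^\beta=(b/\delta_n)^{p/2}$, we also have
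$$|\Phi-\Phi_{n-1}|_0+|\Phi_n-\Phi_{n-1}|_{\delta_n}\le C_b\exp(-cb^{1+p/2}\varepsilon_n^{-p}),\tag{9}$$
where $c$ does not depend on $b$.

Take $\varepsilon=\varepsilon_n$ with $n$ large. By (8) and (9), both $\Psi=\Phi_n$ and $\Psi=\Phi_{n-1}$ give contractions of the ball $\|r\|_\varepsilon\le\delta_n$, with constant at most $1/2$. Their fixed points differ by at most $C|\Phi_n-\Phi_{n-1}|_{\delta_n}$.

By local uniqueness, the solutions for $\Phi_n$ define one map $U_n:K\to X$, independent of the choices of piece, base point and scale. Taking $g_*=g$ shows that $\|U_n(g)-U(g)\|_X\le\delta_n$. Lemmas 3 and 1(ii) show that $U_n$ has finite Barron norm on $K$, and that
$$\|U_n-U_{n-1}\|_{\mathcal B(K)}\le C_b\,\varepsilon_n^{-2}\exp\big((C_0-cb^{1+p/2})\varepsilon_n^{-p}\big).$$
For large $b$ these bounds are summable, which proves the theorem. ∎

### 5.2 Proof of Theorem 2

For $|x|\le R_0$ and $S\in C^2$,
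$$S(x)=S(-R_0)+S'(-R_0)\operatorname{ReLU}(x+R_0)+\int_{-R_0}^{R_0}S''(t)\operatorname{ReLU}(x-t)\,dt .$$
Apply this with $S(x)=\cos(\|w\|x+c)$ and $x=w(g)/\|w\|$. It shows that the real part of each finite sum in Definition 1, with $\varepsilon=1$, is a uniform limit of networks in $\bigcup_m\mathcal G_{m,C}$.

These finite sums are equi-Lipschitz, so their pointwise closure on the compact set $K$ equals their uniform closure. By Theorem 1, $f$ is therefore in the uniform closure of $\bigcup_m\mathcal G_{m,B}$ for a fixed $B$. Theorem A.4 gives (i).

By convexity, the contraction inequality and (5), the Rademacher complexity of $\bigcup_m\mathcal G_{m,B}$ on any $n$ points of $K$ is at most $C/\sqrt n$. Part (i), applied to the empirical measure, shows that the training error of $\hat f$ is at most $C/n$. Theorem A.5 gives (ii). ∎

### 5.3 Proof of Theorem 3 and related lemmas

The implications (i)⇒(ii)⇒(iii)⇒(iv) follow from Example 4, Theorem 1 and the argument of Section 5.2. It remains to prove (iv)⇒(i) and the lower bound. We may assume that $F$ is not affine.

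**Main steps of the proof of (iv)⇒(i):**

**(a)** Show that, on cubes of inputs, $f$ is well approximated by sums of products.

**(b)** Recover $F'(f)$ from derivatives of $f$.

**(c)** Construct cubes on which $e^{-itf}$ has exponentially small correlation with products, and deduce Fourier decay for $F'$.

For a function $M(x,y)$ on $\{\pm1\}^n\times\{\pm1\}^n$, define the submultiplicative norm
$$\|M\|_V=\inf\Big\{\sum_i\|a_i\|_\infty\|b_i\|_\infty:\ M(x,y)=\sum_ia_i(x)b_i(y)\Big\}.$$
An *$R$-cube* is a family $g(\xi)=g_0+\sum_{i\le2n}\xi_ig_i$ with $\sum_{i\ge0}|g_i|\le R$ almost everywhere, where $\xi=(x,y)$.

Call a functional $H$ *tame* if it is bounded on each $K_R$ and there is an exponent $\nu$, independent of $R$, with the following property. For every $R$-cube and every $0<\varepsilon\le1$, some $M$ on $\{\pm1\}^{2n}$ satisfies
$$\|H\circ g-M\|_\infty\le\varepsilon,\qquad\|M\|_V\le C_R(n/\varepsilon)^\nu .$$
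Products of tame functionals are tame.

The first lemma controls cancellation between large weights.

**Lemma 4.** Let $\mathcal N(\xi)=\sum_{j\le m}\varphi_j(w_j\cdot\xi)$ on $\mathbb R^k$, with $\varphi_j\in C^L$ and $L\ge12m^2$. Suppose that all partial derivatives of $\mathcal N$ of order $L$ are bounded by $AB^L$ on $[-2,2]^k$, where $B\ge1$. Put $H=2kLB$. Then there are polynomials $P_j$ of degree at most $H^C$, with $C$ absolute, such that
$$\Big|\mathcal N(\xi)-\sum_jP_j(w_j\cdot\xi)\Big|\le2^{-L}A\qquad(\xi\in[-1,1]^k).$$

*Proof.* Call a polynomial *moderate* if its coefficient sum, meaning the sum of the absolute values of its coefficients, is at most $H^{CL}$. We may assume that all $w_j\neq0$.

For $e$ uniform in $[-1,1]^k$, the event $|w_j\cdot e|<|w_j|_\infty/(2m)$ has probability at most $1/(2m)$. Choose $e$ outside all these events and rescale the $w_j$ so that $w_j\cdot e=1$. Then $1\le|w_j|_1\le2mk$.

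A moderate polynomial $\Pi(w)$ of degree at most $L$ can be made homogeneous of degree $L$ by inserting powers of $w\cdot e$. It remains moderate. Applying the corresponding differential operator to $\mathcal N$ gives
$$\Big|\sum_j\Pi(w_j)\varphi_j^{(L)}(w_j\cdot y)\Big|\le H^{CL}A\qquad(y\in[-2,2]^k).\tag{10}$$

Join $j$ and $j'$ when $|w_j-w_{j'}|_1\le1/(4m)$, and let $J$ be a connected component. For $j\in J$ and $j'\notin J$, some coordinate of $w_j-w_{j'}$ exceeds $1/(4mk)$ in absolute value. Hence there is an affine function $l_{jj'}$, with coefficient sum at most $C(mk)^2$, that equals $1$ at $w_j$ and $0$ at $w_{j'}$. The polynomial
$$\Pi_J=1-\prod_{j\in J}\Big(1-\prod_{j'\notin J}l_{jj'}\Big)$$
is moderate, has degree at most $m^2$, and satisfies $\Pi_J(w_j)=\mathbf 1_{j\in J}$.

Let $v$ be twice the sign vector of one $w_j$ with $j\in J$. These vectors $w_j$ form a set of $\ell^1$ diameter at most $1/4$, so $w_j\cdot v\ge|w_j|_1$ for all $j\in J$. Fix $\xi\in[-1,1]^k$ and put $\tau_j=(w_j\cdot\xi)/(w_j\cdot v)\in[-1,1]$.

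By Newton's formula, a smooth function $h$ agrees at any $m$ points of $[-1,1]$ with a polynomial of degree less than $m$ and coefficient sum at most
$$\sum_{l<m}2^l\|h^{(l)}\|_\infty/l!.\tag{11}$$
Apply this to powers of $w\cdot v/(4mk)$. For $l<m$, it replaces $(w\cdot v)^{L-l}$ at the points $w_j$ by a moderate polynomial of degree less than $m$. Multiply that polynomial by $(w\cdot\xi)^l\Pi_J(w)$ and use (10). We obtain
$$\Big|\sum_{j\in J}\tau_j^l(w_j\cdot v)^L\varphi_j^{(L)}(w_j\cdot y)\Big|\le H^{CL}A\qquad(l<m).\tag{12}$$

Let $M\ge L$. For $0\le i\le M$, put
$$s_i=-1+\frac{2i}M,\qquad b_i(\tau)=\binom Mi\Big(\frac{1+\tau}2\Big)^i\Big(\frac{1-\tau}2\Big)^{M-i}.$$
Approximate $\tau\mapsto\varphi_j(\tau\,w_j\cdot v)$ by the sum over $i$ of $b_i(\tau)$ times its Taylor polynomial of degree $L-1$ at $s_i$. With $h_i(\tau)=b_i(\tau)(\tau-s_i)^L$, the total error over $J$ at $\xi$ is
$$\sum_i\int_0^1\frac{(1-t)^{L-1}}{(L-1)!}\sum_{j\in J}h_i(\tau_j)(w_j\cdot v)^L\varphi_j^{(L)}\big(w_j\cdot((1-t)s_iv+t\xi)\big)\,dt .$$
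Hoeffding's inequality gives $b_i(\tau)\le e^{-M(\tau-s_i)^2/2}$, so $\|h_i\|_\infty\le(L/M)^{L/2}$. By Markov's polynomial inequality, (11) for $h_i$ is at most $C(2M)^{2m}(L/M)^{L/2}$.

Replace $h_i$ by its interpolant at the $\tau_j$ and apply (12). After summing over $i$ and over the components, the error is at most $H^{CL}M^{-L/4}A$. Take $M$ to be a sufficiently large power of $H$, rounded up. ∎

**Lemma 5.** Condition (iv) implies that $f$ is tame.

*Proof.* Fix an $R$-cube, and put $k=2n$ and $\phi(\xi)=f(g(\xi))$. Constants may depend on $R$. By (4), $\phi$ is bounded and Lipschitz for $|\cdot|_\infty$ on $[-4,4]^k$.

For a complex measure $\omega$ on $\{\pm1\}^{2n}$, let $\|\omega\|_*$ be the norm dual to $\|\cdot\|_V$. By the Hahn–Banach theorem, it suffices to prove that every $\omega$ of total variation $1$ satisfies
$$\Big|\int\phi\,d\omega\Big|\le C\varepsilon+C(n/\varepsilon)^\nu\|\omega\|_*.\tag{13}$$
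Take $p_1,p_2$ from Theorem A.6, and put $\mu_0=(|\omega|+p_1\otimes p_2)/2$.

Choose $m\le C\varepsilon^{-1/\rho}$ with $e_m(4R)<\varepsilon$, and let $L=12m^2+\lceil Ck\log(8/\varepsilon)\rceil$. Let $\pi$ be the convolution of the uniform law on $[-\varepsilon/2,\varepsilon/2]^k$ with $L$ uniform laws on $[-\varepsilon/(2L),\varepsilon/(2L)]^k$. Choose an $m$-term network $\mathcal N$ with error at most $\varepsilon$ for the average of $\mu_0*\pi$ and the uniform law on $[-4,4]^k$.

Jensen's inequality gives $\|\phi-\mathcal N*\pi\|_{L^2(\mu_0)}\le C\varepsilon$. The mean of $|\mathcal N|$ on $[-4,4]^k$ is bounded. Thus $\mathcal N*\pi$ is a sum of $m$ ridge functions of class $C^L$, and its derivatives of order $L$ on $[-2,2]^k$ are at most $C(8/\varepsilon)^k(2L/\varepsilon)^L$.

Lemma 4 now gives a sum $P$ of $m$ ridge polynomials, of degree at most $q=(4kL^2/\varepsilon)^{C'}$ with $C'$ absolute, such that $\|\phi-P\|_{L^2(\mu_0)}\le C\varepsilon$. The matrix $P(x,y)$ has rank at most $m(q+1)$, and its norm in $L^2(p_1\otimes p_2)$ is bounded. Its singular value decomposition and Theorem A.6 give $|\int P\,d\omega|\le C\sqrt{m(q+1)}\,\|\omega\|_*$. This proves (13), with $\nu$ depending only on $\rho$. ∎

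Put $\Gamma_g=G_{F'(u_g)}(x_0,\cdot)$. Define $\vartheta(g)=1$ if $d\ge2$, and $\vartheta(g)=\Gamma_g(x_0)$ if $d=1$.

**Lemma 6.** Suppose that $f$ is tame. For $\|k\|_\infty\le B$ and $B\ge1$, the functional $g\mapsto\langle\Gamma_g,k\rangle$ is tame, with a bound $C_R(nB/\varepsilon)^{\nu'}$. The functionals $\vartheta$ and $\vartheta F'(f)$ are also tame.

*Proof.* By (4) and the resolvent identity, for $g\in K_R$ and $\eta B\le1$,
$$\langle\Gamma_g,k\rangle=\eta^{-1}\big(f(g+\eta k)-f(g)\big)+O(\eta^\theta B^{1+\theta}).$$
Choose $\eta=c(\varepsilon/B^{1+\theta})^{1/\theta}$ and approximate both values of $f$ to accuracy $\eta\varepsilon/4$. This proves the first claim.

With $V=F'(u_g)$, every $\psi\in C_c^\infty(D)$ satisfies
$$\langle\Gamma_g,\Delta\psi\rangle=\langle\Gamma_g,V\psi\rangle-\psi(x_0).$$
Let $\zeta_\eta=\zeta((\cdot-x_0)/\eta)$, where $\zeta\ge0$ is a smooth bump of integral $1$ that equals $1$ near $0$. On its support, $V=F'(f(g))+O(\eta^\theta)$.

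If $d\ge2$, the integral of $\Gamma_g$ over this support is $O(\eta^2|\log\eta|)$. Using $\psi=\Delta\zeta_\eta$ and then $\psi=\zeta_\eta$ gives
$$\langle\Gamma_g,\Delta^2\zeta_\eta\rangle=-F'(f(g))+O(\eta^\theta|\log\eta|).$$
If $d=1$, the function $\Gamma_g$ is uniformly Lipschitz, so
$$\eta^{-1}\langle\Gamma_g,\zeta_\eta\rangle=\vartheta+O(\eta),\qquad\eta^{-1}\big(\langle\Gamma_g,\zeta_\eta''\rangle+1\big)=\vartheta F'(f)+O(\eta^\theta).$$
In both cases, apply the first claim with $\eta=c\varepsilon^{2/\theta}$. ∎

**Construction of the cubes.** After replacing $F(u)$ by $-F(-u)$ if necessary, $F$ lies somewhere below one of its chords, over an interval $[u_1,u_2]$. Subtract the chord and $c_0(u-u_1)(u-u_2)$ from $F$. For small $c_0>0$, the result has an interior minimum $s_1$. Hence, for small $|v|$,
$$E(v):=F(s_1+v)-F(s_1)-F'(s_1)v\ge c_0v^2.$$

Choose $v_0,v_1\in C_c^\infty(D)$ with disjoint supports, such that $v_0(x_0)=1$ and $v_1=1$ on a closed cube $D_1$. Fix $S>0$. For $|s|\le S+1$, set
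$$\bar u_s=sv_0+s_1v_1,\qquad g_s=-\Delta\bar u_s+F(\bar u_s).$$
Comparison with constant potentials gives $c\le\Gamma_{g_s}\le C$ on $D_1$.

Divide $D_1$ into $n$ equal cubes of side $h\asymp n^{-1/d}$. Let $\psi_j$ be the rescaled copy, in the $j$-th cube, of a fixed nonzero $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$. For small $a>0$ and $z\in[-1,1]^n$, put
$$\ell=a\sum_jz_j\psi_j,\qquad g_{s,z}=g_s+(-\Delta+F'(s_1))\ell,\qquad\phi(s,z)=f(g_{s,z}).$$
With $z=(x+y)/2$, this is an $R$-cube for $R=C(1+ah^{-2})$. Define
$$q_j(z_j)=\langle\Gamma_{g_s},E(az_j\psi_j)\rangle,\quad Q=\sum_jq_j(z_j),\quad I(a)=\int\big(E(a\psi)+E(-a\psi)\big)\ge ca^2 .$$

**Lemma 7.** The following estimates are uniform in $s$ and $n$.

**(i)** We have $\|u_{g_{s,z}}-\bar u_s\|_\infty\le Ca$. For $z\in\{-1,0,1\}^n$, we have $|\phi-s+Q|\le Ca^\theta I(a)$.

**(ii)** If $F$ is smooth and $J\ge2$, then $\phi=s-Q+Y_1+Y_2$ on $[-1,1]^n$. Here $Y_1$ is a polynomial in $z$ of degree at most $C_J$ and coefficient sum at most $C_Ja^3$, and $|Y_2|\le C_Ja^{J+1}$.

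*Proof.* Write $u_{g_{s,z}}=\bar u_s+\ell+r$. Put $G=G_{F'(\bar u_s)}$ and $E_s(v)=F(\bar u_s+v)-F(\bar u_s)-F'(\bar u_s)v$. Then
$$r=-GE_s(\ell+r),\qquad\phi=s+r(x_0),\qquad Q=(GE_s(\ell))(x_0).$$
The function $\bar u_s+\ell$ solves (3) with source $g_{s,z}+E(\ell)$. By (4), $|r|\le G_0E(\ell)\le Ca^{1+\theta}$. Hence
$$|\phi-s+Q|\le Ca^\theta\langle\Gamma_{g_s},|r|\rangle\le Ca^\theta\langle G_0\Gamma_{g_s},E(\ell)\rangle .$$
The function $G_0\Gamma_{g_s}$ is bounded on $D_1$, because the two integrable singularities are separated. This proves (i).

For (ii), let $E_s^J$ be the Taylor polynomial of $E_s$ of degree $J$ in $v$. Set $r_0=0$ and $r_{i+1}=-GE_s^J(\ell+r_i)$. Give polynomial-valued functions on $D$ the supremum of the coefficient sum as norm. This norm is submultiplicative, $G$ is bounded for it, and $\ell$ has norm at most $a$.

By induction, for $1\le i\le J$, the norm of $r_i$ is $O(a^2)$ and that of $r_i-r_1$ is $O(a^3)$. In addition, $\|r\|_\infty\le Ca^2$ and
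$$\|r-r_{i+1}\|_\infty\le Ca\|r-r_i\|_\infty+Ca^{J+1}.$$
Since $r_1(x_0)=-Q+O(a^{J+1})$, we may take $Y_1=(r_J-r_1)(x_0)$. ∎

*Proof of (iv)⇒(i).* Put $\beta=d/(d+4)$. We run the argument twice. The first run uses $b=\theta/5\le\beta$ and proves that $F$ is smooth. The second run uses $b=\beta$.

Fix $\Lambda\ge1$. For large $t$, take $n=\lceil(\Lambda t^b)^{1/d}\rceil^d$. By continuity, choose a small $a$ with $I(a)=c_1n/t$, where $c_1$ is fixed below. Then $a\le C\sqrt{n/t}$, so $ah^{-2}\le C(n^{1+4/d}/t)^{1/2}$ stays bounded. All the cubes therefore lie in one ball $K_R$, with $R=R(S,\Lambda)$.

By Lemma 7, with $z=(x+y)/2$,
$$\phi=s-Q+Y_1+Y_2,\qquad t\|Y_1\|_V=o(n),\qquad\|Y_2\|_\infty\le Ct^{-1-\theta/5}.\tag{14}$$
In the first run, $Y_1=0$ and we use $(1-\theta/5)(1+\theta/2)\ge1+\theta/5$. In the second run, we take $J$ large and use $ta^3\le Can$.

**Cancellation.** Let $t/2\le\tau\le3t/2$. Since $z_j^2=(1+x_jy_j)/2$, the function $e^{-i\tau q_j}$ equals $e^{-i\gamma_jx_jy_j}$ times unimodular functions of $x_j$ and of $y_j$, where
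$$\gamma_j=\tau\,(q_j(1)+q_j(-1))/4\asymp c_1 .$$
Choose $c_1$ so that $c\le\gamma_j\le\pi/4$. The $2\times2$ matrix $(\frac12e^{-i\gamma_jx_jy_j})$ has singular values $\cos\gamma_j$ and $\sin\gamma_j$. Taking tensor products gives
$$|\mathbb E(Me^{-i\tau Q})|\le\min\{\|M\|_\infty,\ e^{-c_2n}\|M\|_V\},\tag{15}$$
where $\mathbb E$ is the average over $(x,y)$. The constant $c_2>0$ does not depend on $\Lambda$.

**An intermediate algebra.** For $0<\kappa<1$, define
$$\|M\|_{(\kappa)}=\inf\Big\{\sum_i\|M_i\|_\infty^{1-\kappa}\|M_i\|_V^\kappa:\ M=\sum_iM_i\Big\}.$$
This norm is submultiplicative and at most $\|M\|_V$. By (15),
$$|\mathbb E(Me^{-i\tau Q})|\le e^{-c_2\kappa n}\|M\|_{(\kappa)}.$$

Suppose that $\|M\|_\infty\le Ct^{-q}$ with $0\le q\le2$, and that $M$ has $\varepsilon$-approximants of $V$-norm at most $C(t/\varepsilon)^\nu$ for all $\varepsilon\le1$. Telescoping over $\varepsilon=2^{-i}t^{-q}$, $i\ge0$, gives
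$$\|M\|_{(\kappa)}\le Ct^{-q+3(\nu+1)\kappa}\qquad\text{if }(\nu+1)\kappa\le\tfrac12.\tag{16}$$

By Lemmas 5 and 6, such approximants exist, with one exponent $\nu$ independent of $\Lambda$, for
$$Y_2,\qquad\vartheta(g_{s,z})-\vartheta(g_s),\qquad\vartheta(g_{s,z})F'(\phi)\,\partial_s\phi .$$
Here we used $\|Q\|_V\le Cn$ and $\partial_s\phi=\langle\Gamma_{g_{s,z}},\partial_sg_s\rangle$.

Fix $\kappa$ by $3(\nu+1)\kappa=\theta/10$. Then (14) and (16) give $t\|Y_2\|_{(\kappa)}\to0$. If $d=1$, the resolvent identity gives $|\vartheta(g_{s,z})-\vartheta(g_s)|\le Ca^\theta\le Ct^{-2\theta/5}$. Since $\vartheta(g_s)\ge c$, (16) and a Neumann series show that $1/\vartheta(g_{s,z})$ has bounded $(\kappa)$-norm. In every dimension, therefore, $\|F'(\phi)\partial_s\phi\|_{(\kappa)}\le Ct$.

By submultiplicativity, $\|e^{-i\tau(Y_1+Y_2)}\|_{(\kappa)}\le e^{o(n)}$. Consequently, uniformly in $s$ and $\tau$,
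$$\big|\mathbb E\big(F'(\phi)\,\partial_s\phi\,e^{-i\tau\phi}\big)\big|\le Ce^{-c_2\kappa n/2}.\tag{17}$$

**Fourier decay.** Let $\chi\in\mathcal E^{(1/\beta)}$ be real and supported in $[-S,S]$. For large $t$ we have $|\phi-s|<1$. Substitute $u=\phi(s,z)$ for each $z$, and then average. This gives
$$\int\chi(u)F'(u)e^{-itu}du=\int\hat\chi(t-\tau)\int_{-S-1}^{S+1}\mathbb E\big(F'(\phi)\,\partial_s\phi\,e^{-i\tau\phi}\big)\,ds\,d\tau .$$
Use (17) when $|\tau-t|\le t/2$, and the decay of $\hat\chi$ otherwise. Negative $t$ are handled by conjugation. We obtain
$$|\widehat{\chi F'}(t)|\le C_\Lambda\exp(-c_2\kappa\Lambda|t|^b/2)\qquad\text{for every }\Lambda\ge1 .$$
Since $S$ and $\chi$ are arbitrary, the first run proves that $F$ is smooth. The second run and Theorem A.3 give $F\in\mathcal E^{(1+4/d)}$. ∎

*Proof of the lower bound.* Use the same family with $s=0$, $a=h^2$ and $2m\le n\le Cm$, where $n$ is large. The inputs lie in a fixed ball. Give $z$ the density $\omega(z)\propto\prod_j(1-z_j^2)^4$, and define the matrix $\mathcal H(v)=\int v\,\nabla^2\omega\,dz$.

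The functions $\partial_i\partial_j\omega/\omega$, $i\le j$, are orthogonal in $L^2(\omega)$ and have bounded norms. Hence $\|\mathcal H(v)\|_{\rm HS}\le C\|v\|_{L^2(\omega)}$. For a continuous ridge function with direction $w$, integration by parts and smoothing show that $\mathcal H$ is a multiple of $ww^\top$.

Let $\Pi$ project onto the orthogonal complement of the $m$ directions of a network $\mathcal N$. Then $\Pi\mathcal H(\mathcal N)=0$ and $\operatorname{tr}\Pi\ge n/2$. Since $F''(s_1)\ge2c_0$, the matrix $\mathcal H(Q)$ is diagonal with entries at least $ca^2/n$. The absolute values of the entries of $\mathcal H(Y_1)$ sum to $O(a^3)$. Therefore
$$C\sqrt n\,\|\phi-\mathcal N\|_{L^2(\omega)}\ge|\operatorname{tr}\Pi\mathcal H(\phi)|\ge ca^2-Ca^3-C\sqrt n\,a^{J+1}.$$
Fix $J$ large. Since $a^2\asymp n^{-4/d}$, the claimed bound follows. ∎

## 6 Applications of the Theorems to Solving PDEs by Neural Networks

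### 6.1 Equations with large and rough data

**Corollary.** Let $R>0$ and $0<s<1$ be arbitrary. Each functional below belongs to the Barron spectral space on the indicated set of data. Both conclusions of Theorem 2 hold for it, for every input distribution on that set.

| Equation | Data | Functionals |
|---|---|---|
| Darcy flow, smooth domain, any $d$ | $\Vert a\Vert_{C^s},\Vert q\Vert_{C^s}\le R$, $a\ge1/R$ | $u(x_0)$, $\partial_iu(x_0)$ |
| Monge–Ampère, smooth uniformly convex domain, any $d$ | $\Vert g\Vert_{C^s}\le R$, $g\ge1/R$ | $u(x_0)$, $\partial_iu(x_0)$, $\partial_{ij}u(x_0)$ |
| Navier–Stokes on $\mathbb T^2$, any $\nu>0$ and $t_0>0$ | $\Vert g\Vert_\infty\le R$, $\operatorname{div}g=0$ | $u_i(t_0,x_0)$ |
| Equation (3), $F\in\mathcal E^{(1+4/d)}$, any $d$ | $\Vert g\Vert_\infty\le R$ | $u(x_0)$ |

*Proof.* In Examples 1 and 2, take $0<\alpha<s$, so that the data sets are compact in $C^\alpha$. All the listed functionals are bounded linear functionals of $U$. Theorem 1 therefore applies in all four cases.

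By Khintchine's inequality, (5) holds whenever $K$ is bounded in a subspace of an $L^r$ space, $2\le r<\infty$, that embeds continuously in $Z$. In the first two cases use $W^{s',r}$ with $\alpha+d/r<s'<s$. In the last two use $L^r$ with $r>2d$. ∎

Energy functionals $\int\Psi(U)$ with analytic $\Psi$ are also covered. Append $\Psi(U)$ to $U$ as an additional unknown. The new linearization is block triangular and remains invertible.

### 6.2 Learning the solution on a grid

The method in [1] trains one network for each of $Q$ output points, and leaves its sampling error open. The constants in the Corollary are uniform in $x_0$. By a union bound, with probability at least $1-\delta$, networks trained on the same $n$ solved instances all have mean squared error at most
$$C\,\frac{\log^3n+\log(2Q/\delta)}n .$$
Beyond the samples, the estimator uses only the norm of $Z$, the radius $R_0$ and the budget $B$.

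## 7 Conclusions and discussion

Barron regularity of a solution functional follows from the usual linear estimates for the PDE, together with compactness of the data and sufficient smoothness of the nonlinearity. The reason is that Barron-valued Hölder functions form an algebra on which every bounded linear operator acts. For semilinear elliptic equations, the required smoothness is exactly $\mathcal E^{(1+4/d)}$.

The exponents obtained here are independent of the dimension, but the constants need not be. The partition of unity can make them very large when $d$, $R$ or $1/\nu$ is large. The width counts neurons whose weights are linear functionals, and we do not bound the cost of storing or training them. Inviscid problems generally fail Assumption 1. It remains open to determine how the Barron norm actually grows with the size of the data.

## Appendix A. Known Theorems Used in the Proofs

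**Theorem A.1** ([22, Theorems 6.14 and 8.34], [23]). Let $D$ be smooth and bounded, let $0<\alpha<1$, and impose zero boundary values.

- A uniformly elliptic operator $a_{ij}\partial_{ij}+b_i\partial_i+c$ with $C^\alpha$ coefficients and $c\le0$ is an isomorphism from $C^{2,\alpha}(\bar D)$ onto $C^\alpha(\bar D)$.
- For $a,q,\eta\in C^\alpha(\bar D)$ with $a>0$, the equation $-\operatorname{div}(a\nabla w)=q+\operatorname{div}\eta$ has a unique solution in $C^{1,\alpha}(\bar D)$, which depends boundedly on $(q,\eta)$.
- If $D$ is uniformly convex and $0<g\in C^\alpha(\bar D)$, then $\det\nabla^2u=g$ has a unique convex solution, and it lies in $C^{2,\alpha}(\bar D)$.

**Theorem A.2** ([24]). Every bounded divergence-free initial velocity on $\mathbb R^2$ generates a unique global mild Navier–Stokes solution that is bounded on finite time intervals and smooth for $t>0$. Periodicity is preserved by uniqueness. The linear estimate $\|e^{t\Delta}\mathbb P\operatorname{div}\psi\|_\infty\le Ct^{-1/2}\|\psi\|_\infty$ holds.

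**Theorem A.3** (see [25]). For $\sigma>1$, the class $\mathcal E^{(\sigma)}$ is an algebra that contains cutoff functions and is closed under differentiation and integration. A compactly supported function $\Psi$ belongs to it if and only if $|\hat\Psi(\xi)|\le C_be^{-b|\xi|^{1/\sigma}}$ for every $b>0$.

**Theorem A.4** (Maurey; see [8]). In a Hilbert space, a point in the closed convex hull of a set bounded by $b$ is within $2b/\sqrt m$ of a convex combination of $m$ elements of that set.

**Theorem A.5** ([26, Theorem 1], for the squared loss). Suppose that a class of predictors and the labels are bounded by $b$, and that the class has Rademacher complexity at most $\mathfrak R_n$ on every set of $n\ge2$ points. With probability at least $1-\delta$, the risk $\mathcal R$ and the empirical risk $\hat{\mathcal R}$ of every predictor satisfy
$$\mathcal R\le2\hat{\mathcal R}+C\big(\mathfrak R_n^2\log^3n+b^2\log(2/\delta)/n\big).$$

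**Theorem A.6** (Grothendieck; see [27]). Let $\omega$ be a complex measure on a product of two finite sets, and let $\|\omega\|_*=\sup_{|a|,|b|\le1}|\int a(x)b(y)\,d\omega|$. There are probability measures $p_1,p_2$ of full support such that, with an absolute constant $C$,
$$\Big|\int a(x)b(y)\,d\omega\Big|\le C\|\omega\|_*\|a\|_{L^2(p_1)}\|b\|_{L^2(p_2)}\qquad\text{for all }a,b .$$
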